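\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\gs}{\geqslant}
\newcommand{\ls}{\leqslant}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}

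\title{Critical yield numbers of dilute random suspensions in Bingham fluids and an Einstein law for the yield stress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the first correction to the yield stress of a three-dimensional Bingham fluid caused by a small volume fraction $\phi$ of rigid, neutrally buoyant particles. The particles are translates of one body, placed at Poisson points (overlaps may be removed) in a periodic box whose size tends to infinity before $\phi$ tends to zero. For spheres in simple shear, the relative increase of the yield stress is asymptotic to $\phi/\log(1/\phi)$, with constant exactly one. For any connected shape the same law holds with an explicit constant, which at given number density depends only on two widths of the particle. If the applied deviatoric stress has non-zero determinant and the particles are convex, the increase is instead linear in $\phi$, with a positive coefficient given by a one-particle problem. In particular, a sufficiently dilute suspension of spheres does not obey the von Mises criterion.
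\end{abstract}

\section{Introduction}

In 1906 Einstein \cite{Ein} asked how a few rigid spheres change the viscosity of a liquid. The answer is the factor $1+\frac52\phi$, where $\phi$ is the solid volume fraction. It is the starting point of suspension rheology and is now a theorem under very general hypotheses \cite{DG}. However, the liquid that carries the particles in concrete, drilling mud or a debris flow has a yield stress. For such a suspension the first question is how much stress is needed to make it flow at all.

The onset of flow is governed by a \emph{critical yield number}, the largest ratio of applied work to plastic dissipation. Mosolov \& Miasnikov \cite{MM} found that in ducts this is a geometric quantity. Frigaard, Iglesias, Mercier, P\"oschl \& Scherzer \cite{FIMPS} extended the theory to rigid particles settling in anti-plane flow. In their limiting flows the strain is concentrated on surfaces that wrap around the particles, and in a large container a connected particle resists only through its convex hull. They leave open flows with several velocity components, where the coarea formula is lost, and they end by asking about large arrays and departures from a lattice. Anti-plane arrays are studied further in \cite{IMS}, and single particles in three dimensions are computed in \cite{IMCF}. Here we consider fully three-dimensional flows around a disordered array, driven by an applied stress.

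The standard prediction for this problem is due to Chateau, Ovarlez \& Trung \cite{COT}. It multiplies the yield stress by $\sqrt{(1-\phi)g(\phi)}$, where $g$ is the relative viscosity of the Newtonian suspension, and so gives $1+\frac34\phi$ for dilute spheres under every type of loading. It rests on the variational upper bounds of \cite{PC,Suq} and agrees well with measurements at moderate concentration \cite{MCCO}. Its authors point out that, unlike Einstein's formula, it is not exact. There are reasons to expect shear to be special. Drucker \cite{Dru} observed that particles give no reinforcement if a shear plane can pass between them. Approximate homogenization schemes distinguish shear from axisymmetric loading \cite{IPC}, and for planar periodic arrays the dilute coefficient was found to vanish in the perfectly plastic limit \cite{IWPP}. Bounds for anti-plane fibre composites are given in \cite{Gol}. In a random suspension, though, every plane meets particles. We know of no earlier determination of even the order of the dilute correction for rigid particles.

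In this paper we find this correction with its exact constant, for particles at Poisson points or at a hard-core thinning of them. For spheres, as $\phi\to0$,
\begin{equation}\label{eq:intro}
\frac{\text{yield stress of the suspension}}{\text{yield stress of the fluid}}=
\begin{cases}
1+(1+o(1))\,\dfrac{\phi}{\log(1/\phi)}&\text{in simple shear},\\[2mm]
1+(c_\Sigma+o(1))\,\phi&\text{if }\det\Sigma\ne0.
\end{cases}
\end{equation}
Here $\Sigma$ is the direction of the applied deviatoric stress and $0<c_\Sigma\ls\frac34$. Thus the Einstein coefficient of the yield stress is zero in shear, which is the local state of every viscometric flow and every anti-plane flow.

The mechanism is geometric. A simple shear can be redistributed at no cost between two orthogonal families of slip planes; see \cite{DPR} for the general form of such fields. To pass a particle, both families bend around it over a distance of about $\phi^{-1/2}$ particle radii. The cost is a two-dimensional capacity, which produces the logarithm, times a one-dimensional transport cost. The main difficulty is to show that no other flow does better, although the strain may concentrate on surfaces that seek out the gaps of the configuration. We do this with stress fields built from the Hamilton--Jacobi inequality dual to the transport problem, as in Benamou \& Brenier \cite{BB}. We also use Widman's hole filling \cite{Wid}, and the decomposition of a sparse random set into islands from \cite{DRS}, which goes back to G\'acs.

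\subsection{Summary and outline}
Section \ref{sec:model} describes the suspension and defines its critical yield number. Section \ref{sec:dilute} states the two main theorems and collects elementary tools. In Section \ref{sec:upper} we construct flows, which bound the yield stress from above. Section \ref{sec:equi} shows that a nearly optimal flow meets the average number of particles. The matching lower bounds are proved in Section \ref{sec:shear} for shear and in Section \ref{sec:other} for the other stresses. Section \ref{sec:ex} contains examples.

\section{Modelling}\label{sec:model}

For symmetric $3\times3$ matrices we use the product $\langle B,B'\rangle=\frac12\sum_{ij}B_{ij}B'_{ij}$ and its norm $|B|$. The strain rate of a velocity $u$ is $Du=\nabla u+\nabla u^T$. We write $Q_r(x)=x+(-r,r)^3$, $Q_r=Q_r(0)$ and $\jb{x}=1+|x|$.

The suspension fills the periodic box $\T=\R^3/L\mathbb Z^3$. We identify functions and measures on $\T$ with periodic ones on $\R^3$.

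\begin{ass}\label{ass}
The particle $K\subset\R^3$ is non-empty, bounded, open and connected. The set $\Pc$ is a Poisson process of intensity $n$ on $\T$, and $d_0\gs0$ is fixed. The solid region is $\Omega_s=\mathcal X+K$, where $\mathcal X$ is any random subset of $\Pc$ that contains every point having no other point of $\Pc$ within distance $d_0$.
\end{ass}

This covers independent particles ($\mathcal X=\Pc$). It also covers non-overlapping particles obtained by deleting all those that overlap, or by random sequential addition. The mean solid fraction is $\phi(1+O(n))$, where $\phi:=n|K|$.

The fluid has yield stress $\hat\tau_Y$, and the suspension carries the mean deviatoric stress $\hat\tau_0\Sigma$, where $\Sigma$ is symmetric and traceless with $|\Sigma|=1$. We scale stresses with $\hat\tau_0$, and strain rates with $\hat\tau_0$ divided by the plastic viscosity. With the yield number $Y=\hat\tau_Y/\hat\tau_0$, the deviatoric stress in the fluid satisfies
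\[
\tau=\Big(1+\frac{Y}{|Du|}\Big)Du\ \text{ where }Du\ne0,\qquad|\tau|\ls Y\ \text{ where }Du=0 .
\]
The particles translate and rotate freely, and inertia is neglected. Let
\begin{align*}
\Uc&=\{u\in H^1_{\rm loc}(\R^3;\R^3):\ \nabla u\text{ is periodic},\ \div u=0\},\\
\Uc_s&=\{u\in\Uc:\ Du=0\text{ in }\Omega_s\}.
\end{align*}
The flow minimizes $\int_\T\frac12|Du|^2+Y|Du|-\langle\Sigma,Du\rangle$ over $\Uc_s$. Testing with small multiples of a given field shows that the minimizer has $Du\equiv0$ exactly when $Y\gs Y_c$, with $Y_c$ as follows.

\begin{definition}
The critical yield number is
\[
Y_c:=\sup_{u\in\Uc_s}\frac{\int_\T\langle\Sigma,Du\rangle}{\int_\T|Du|}\in[0,1],
\]
with $0/0=0$. The yield stress of the suspension in the direction $\Sigma$ is $\hat\tau_Y/Y_c$.
\end{definition}

\emph{Simple shear} is $\Sigma_0=\be_1\otimes\be_3+\be_3\otimes\be_1$. Up to rotations it is the only $\Sigma$ with zero determinant.

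\section{The dilute limit}\label{sec:dilute}

\subsection{Main results}
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $L\to\infty$ with all other parameters fixed.

\begin{thm}\label{thm:shear}
Let Assumption \ref{ass} hold and let $\Sigma=\Sigma_0$. Let $2a$ and $2b$ be the lengths of the projections of $K$ on the $x_3$-axis and the $x_1$-axis. For every $\varepsilon>0$ there is $n_0>0$ such that for each $0<n<n_0$, with high probability,
\[
\left|\frac{\log(1/n)}{n}\Big(\frac1{Y_c}-1\Big)-\frac{8\pi}{3}\,\frac{a^3b^3}{a^3+b^3}\right|\ls\varepsilon .
\]
\end{thm}

For a traceless symmetric matrix $D$ let $e(D)=|D|-\langle\Sigma,D\rangle\gs0$. Define
\begin{equation}\label{eq:c}
c(\Sigma,K)=\inf\Big\{\int_{\R^3}e(\Sigma+Dv):\ \div v=0,\ \ \Sigma+Dv=0\text{ in }K\Big\},
\end{equation}
where $v\in H^1(\R^3;\R^3)$ has compact support.

\begin{thm}\label{thm:other}
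Let Assumption \ref{ass} hold with $K$ convex, and let $\det\Sigma\neq0$. Then $0<c(\Sigma,K)<\infty$. For every $\varepsilon>0$ there is $n_0>0$ such that for each $0<n<n_0$, with high probability,
\[
\left|\frac1n\Big(\frac1{Y_c}-1\Big)-c(\Sigma,K)\right|\ls\varepsilon .
\]
\end{thm}

Neither statement is affected by translating $K$ or changing the unit of length. We therefore assume $K\subset Q_{1/2}$ and $d_0\ls1$. For Theorem \ref{thm:other} we assume $0\in K$. For Theorem \ref{thm:shear} we assume that the two projections are $(-a,a)$ and $(-b,b)$, and we set
\begin{equation}\label{eq:k}
k=\frac{b^3}{a^3+b^3},\qquad\beta=\frac{a^3b^3}{a^3+b^3}=ka^3=(1-k)b^3 .
\end{equation}
Constants $C$ never depend on $n$, $L$ or $u$. The symbol $o(\cdot)$ refers to $n\to0$ and is uniform in $L$ and $u$. We fix an even $\chi\in C^\infty(\R)$ with integral $1$, positive on $(-\frac12,\frac12)$ and zero elsewhere. We put $\chi_r=r^{-1}\chi(\cdot/r)$ and $\varphi_r=\chi_r\otimes\chi_r\otimes\chi_r$.

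\subsection{Excess dissipation and test stresses}
For a divergence-free $u$ we write
\[
\mu=|Du|,\qquad\gamma=\langle\Sigma,Du\rangle,\qquad e=e(Du)=\mu-\gamma .
\]
We also write $\mu(B)=\int_B\mu$. Integrals of periodic functions are over $\T$ unless indicated. Then
\begin{equation}\label{eq:excess}
\frac1{Y_c}-1=\inf\Big\{\frac{\int e}{\int\gamma}:\ u\in\Uc_s,\ \int\gamma>0\Big\}.
\end{equation}
Let $B^\perp$ be the component of a symmetric matrix $B$ orthogonal to $I$ and $\Sigma$. The function $D\mapsto e(D)$ is convex, subadditive and $2$-Lipschitz, and
\begin{equation}\label{eq:e}
|D^\perp|^2\ls2|D|e(D),\qquad e(\Sigma+D)\ls\tfrac12|D|^2,\qquad e(D)\ls\frac{|D^\perp|^2}{2\langle\Sigma,D\rangle}\ \text{ if }\langle\Sigma,D\rangle>0 .
\end{equation}

A \emph{test stress} is a smooth, compactly supported, symmetric matrix field $S$ with $\div S=0$. It satisfies $\int\langle S,Du\rangle=0$. Since $Du$ is traceless, \eqref{eq:e} gives
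\begin{equation}\label{eq:test}
\Big|\int\langle S,\Sigma\rangle\gamma\Big|\ls\int|S^\perp|\sqrt{2\mu e}.
\end{equation}
By Fubini's theorem, \eqref{eq:test} also holds on $\T$ when $u\in\Uc$ and $S$ is the convolution of a test stress with a periodic measure. For $p,q\in\R^3$ and $\Phi\in C_c^\infty(\R^3)$, an example of a test stress is the Airy field
\begin{equation}\label{eq:airy}
\mathcal A_{p,q}\Phi=\partial_p^2\Phi\,q\otimes q-\partial_p\partial_q\Phi\,(p\otimes q+q\otimes p)+\partial_q^2\Phi\,p\otimes p .
\end{equation}

\subsection{Isolated particles}
Let $X=-X$ be a bounded open set containing $Q_5$. We join $x,y\in\Pc$ if $x-y\in X$. A point joined to no other is \emph{isolated}; such points belong to $\mathcal X$. A \emph{cluster} is any connected subset of $\Pc$ with at least two points, not necessarily maximal.

We use the Mecke formula \cite[Ch.~4]{LP}: the expected sum of $g\gs0$ over ordered $j$-tuples of distinct points of $\Pc$ is $n^j\int_{\T^j}g$. There are $j^{j-2}\ls3^{j-1}(j-1)!$ trees on $j$ labelled vertices. Hence, for $U\subset\T$,
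\begin{equation}\label{eq:trees}
\E\,\#\{\text{clusters of $j$ points that meet }U\}\ls n|U|\,(3n|X|)^{j-1}.
\end{equation}

\section{Flows that avoid the particles}\label{sec:upper}

We first dispose of the particles that are not isolated.

\begin{lem}\label{lem:glue}
If $n|X|$ is small enough, then w.h.p.\ there is a smooth periodic divergence-free field $w$ with the following properties. It vanishes outside the cubes $Q_2(x)$ around the non-isolated points $x\in\Pc$, it satisfies $\Sigma+Dw=0$ in the corresponding cubes $Q_1(x)$, and $\int|Dw|\ls Cn^2|X|L^3$.
\end{lem}
\begin{proof}
Let $\Xi$ be the sum of $(\#\Cc)^3$ over all clusters $\Cc$. By \eqref{eq:trees}, $\E\Xi\ls Cn^2|X|L^3$. Pairs of disjoint clusters contribute $(\E\Xi)^2$ to $\E\Xi^2$, by the Mecke formula. The union of two intersecting clusters is a cluster, so
\[
\operatorname{Var}\Xi\ls nL^3\sum_{j\gs2}3^jj^6(3n|X|)^{j-1}\ls CL^3 .
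\]
Thus $\Xi\ls Cn^2|X|L^3$ w.h.p. In particular, no cluster has more than $L/100$ points.

Split the non-isolated points into the connected groups obtained with $Q_5$ in place of $X$. Consider a group of $j$ points containing $x_0$; it does not wind around $\T$. Let $\xi$ be a cutoff with uniformly bounded derivatives, equal to $1$ on the cubes $Q_1(x)$ of the group and supported in its cubes $Q_2(x)$. With $y=x-x_0$, the field $-\frac16\operatorname{curl}(\xi\,(\Sigma y)\times y)$ equals $-\frac12\Sigma y$ on the smaller cubes. Its gradient is $O(j^2)$, on a set of volume $O(j)$. The sum $w$ of these fields satisfies $\int|Dw|\ls C\Xi$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:other}]
The field just constructed for $j=1$ shows that $c(\Sigma,K)<\infty$. Take $v$ nearly optimal in \eqref{eq:c}, supported in $Q_r$, and let $X=Q_{2r+5}$. Summing over the isolated points $x_i$, put
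\begin{equation}\label{eq:competitor}
u=\tfrac12\Sigma x+w+\sum_iv(\cdot-x_i).
\end{equation}
The perturbations have disjoint supports, $u\in\Uc_s$, and $\int\gamma=L^3$. Moreover $\int e\ls\#\Pc\int_{\R^3}e(\Sigma+Dv)+Cn^2|X|L^3$. Since $\#\Pc/L^3\to n$ in probability, \eqref{eq:excess} gives the bound.
\end{proof}

\subsection{Bending the slip planes}\label{sec:bend}
Now let $\Sigma=\Sigma_0$. Define $R>1$, $\Lambda$ and $X$ by
\begin{equation}\label{eq:R}
\Lambda=\log R,\qquad nR^2\Lambda^4=1,\qquad X=\{y\in Q_{20R}:\ \min(|y_1|,|y_3|)<\Lambda^2\}.
\end{equation}
Then $\Lambda\sim\frac12\log(1/n)$ and $n|X|\ls C\Lambda^{-2}$. For $x'=(x_1,x_2)$ let
\[
\rho=\rho(x')=\sqrt{x_1^2/4+x_2^2}.
\]
We have $4(\partial_1\rho)^2+(\partial_2\rho)^2=1$, and $\mathrm dx'=4\pi\rho\dd\rho$ for functions of $\rho$.

The \emph{mirror image} of a set or field is obtained by exchanging the indices $1$ and $3$, in both variables and components. This preserves $\Sigma_0$. The \emph{horizontal sheet} of a point is the translate to that point of $\{\rho\ls R,\ |x_3|\ls1\}$, and its \emph{vertical sheet} is the translate of the mirror image. A sheet of an isolated point $x_i$ meets neither the parallel sheet of another point $x_j\in\Pc$ nor $Q_2(x_j)$. Horizontal and vertical sheets do cross. However, the isolated points in $Q_{10R}(x_i)$ have $\Lambda^2$-separated first coordinates, and also $\Lambda^2$-separated third coordinates. Summing over them gives
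\begin{equation}\label{eq:sep}
\sum_{j\ne i}\Big(\frac1{|(x_j-x_i)_1|}+\frac1{|(x_j-x_i)_3|}\Big)\ls\frac C\Lambda .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:shear}]
Fix a small $\eta>0$, on which constants may depend, and let $a'=a+\eta$.

\emph{Step 1: the profile.} For $0\ls t\ls1$ move the slip plane at height $y$ to the height
\[
Z_t(y)=ty+(1-t)\operatorname{sgn}(y)\min\Big(\frac{|y|}{1-k},a'\Big)\ \text{ if }|y|\ls a',\qquad Z_t(y)=y\ \text{ otherwise}.
\]
Put $\lambda(t,z)=\int_\R\chi_\eta(z-Z_t(y))\dd y$. As a function of $z$, $\lambda-1$ is even, has zero integral and is supported in $(-1,1)$. So $\lambda=1+\Psi_{zz}$ for a smooth $\Psi(t,z)$ supported in $|z|<1$. We have $\Psi(1,\cdot)=0$, and $\Psi_{zz}(0,z)=-k$ for $|z|\ls a$. Since $0\ls Z_t'\ls(1-kt)/(1-k)$,
\begin{equation}\label{eq:lambda}
\lambda\gs(1-k)(1+kt).
\end{equation}
Moreover $\Psi_{tz}=-\int\chi_\eta(z-Z_t)\,\partial_tZ_t\dd y$, so the Cauchy--Schwarz inequality gives
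\begin{equation}\label{eq:action}
\int\frac{\Psi_{tz}^2}{2\lambda}\dd z\ls\frac12\int(\partial_tZ_t)^2\dd y=\frac13k^2a'^3 .
\end{equation}

\emph{Step 2: one sheet.} Choose a smooth $\theta:\R\to[0,1]$ with $\theta=0$ on $(-\infty,\eta]$, $\theta=1$ on $[1,\infty)$ and $\int\theta'^2\ls1+2\eta$. As $\theta\gs0$ and $\theta''$ is bounded, $\theta'^2\ls C\theta$. Put
\[
\psi=\Psi\big(\theta(\Lambda^{-1}\log\rho),x_3\big),\qquad v^h=(\partial_3\psi,0,-\partial_1\psi).
\]
This field is divergence-free and supported in the horizontal sheet of $0$. Write $Dv^h=\Psi_{zz}\Sigma_0+J+J'$, where the non-zero entries of the symmetric matrices $J,J'$ are
\[
J_{11}=-J_{33}=2\partial_{13}\psi,\quad J_{12}=\partial_{23}\psi,\qquad J'_{13}=-\partial_{11}\psi,\quad J'_{23}=-\partial_{12}\psi .
\]
Both matrices vanish for $\rho<R^\eta$, and
\[
|J|^2=\frac{\theta'^2\Psi_{tz}^2}{\Lambda^2\rho^2},\qquad|J'|\ls\frac{C}{\Lambda\rho^2}.
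\]
By \eqref{eq:e}, \eqref{eq:lambda} and \eqref{eq:action},
\begin{equation}\label{eq:onesheet}
\int_{\R^3}e(\Sigma_0+Dv^h)\ls\int_{\R^3}\frac{|J|^2+|J'|^2}{2(\lambda-|J'|)}\ls\frac{4\pi}{3\Lambda}k^2a'^3\,(1+2\eta+o(1)).
\end{equation}
Also $k+\Psi_{zz}\gs k(1-k)\theta$ by \eqref{eq:lambda}, and $|J|^2\ls C\theta\Lambda^{-2}\rho^{-2}$. Therefore
\begin{equation}\label{eq:crossing}
e(k\Sigma_0+Dv^h)\ls e\big((k+\Psi_{zz})\Sigma_0+J\big)+2|J'|\ls\frac C{\Lambda\rho^2}1_{\{\rho\gs R^\eta\}} .
\end{equation}
Let $v^v$ be the mirror image of the field constructed in the same way with $(b,1-k)$ in place of $(a,k)$.

\emph{Step 3: all sheets.} Define $u$ by \eqref{eq:competitor} with $v=v^h+v^v$. In an isolated particle $Du=(1-k-(1-k))\Sigma_0=0$, and no sheet of an isolated point meets the support of $w$. So $u\in\Uc_s$ and $\int\gamma=L^3$.

Each point of $\T$ lies in at most one of the horizontal sheets in use and at most one of the vertical ones. Where there is only one sheet, we use \eqref{eq:onesheet} or its analogue for $v^v$. Where two cross, we split $\Sigma_0=k\Sigma_0+(1-k)\Sigma_0$ and use subadditivity and \eqref{eq:crossing}. A crossing is contained in a rod parallel to $\be_2$ with bounded cross-section. By \eqref{eq:sep}, the integral of \eqref{eq:crossing} over all crossings of one sheet is at most $C\Lambda^{-1}(R^{-\eta}+\Lambda^{-1})$. Finally, $w$ contributes at most $Cn\Lambda^{-2}L^3$. Hence w.h.p.
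\[
\frac1{Y_c}-1\ls\frac{4\pi n}{3\Lambda}\Big(k^2(a+\eta)^3+(1-k)^2(b+\eta)^3\Big)(1+3\eta+o(1)).
\]
This proves the bound, since $k^2a^3+(1-k)^2b^3=\beta$ by \eqref{eq:k}.
\end{proof}

\section{Equidistribution of the particles}\label{sec:equi}

The strain of a flow may be concentrated on a set of very small volume that depends on the configuration. We show that, unless its excess is large, the flow still meets the average number of particles. Given a large integer $M$, we consider two cases.
\begin{enumerate}[a)]
\item $\Sigma=\Sigma_0$, the matrix $A$ is $\operatorname{diag}(\ell,\ell,1)$ or $\operatorname{diag}(1,\ell,\ell)$, and $\omega=\ell$.
\item $\Sigma$ is arbitrary, $A=\ell I$, and $\omega=1$.
\end{enumerate}
In both, $\ell$ is the least power of $2$ with $n\det A\gs M$, so that $n\det A\ls8M$. An \emph{$A$-box} is a translate of $A[0,1)^3$. We write $\psi_A=\psi(A^{-1}\cdot)/\det A$.

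\begin{prop}\label{prop:equi}
Let $X$ depend on $n$, with $n|X|\to0$ as $n\to0$. For every $\delta\in(0,1)$ there are $M$ and $n_0$ such that for $n<n_0$, w.h.p., there is a set of isolated points whose counting measure $\nu$ has the following properties, for both matrices $A$ in case a).
\begin{enumerate}[i)]
\item $\nu(B)\ls CM$ for every $A$-box $B$.
\item For all $u\in\Uc$, $y\in\R^3$ and $\psi\in C^1_c(Q_1(y))$,
\[
\Big|\int\Big(\psi_A*\nu-n\int_{\R^3}\psi\Big)\gamma\Big|\ls Cn\|\psi\|_{C^1}\Big(\delta\int\mu+\omega^2\int e\Big).
\]
\end{enumerate}
The constant $C$ does not depend on $\delta$ or $M$.
\end{prop}

\begin{proof}
For each $A$, partition $\T$ into congruent \emph{large cells} whose sides are between one half of and equal to those of an $A$-box. Call a large cell crowded if it contains more than $100M$ points of $\Pc$. Let $\nu$ count the isolated points that lie in no crowded cell of any of these partitions. Then i) holds.

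Now fix $A$, and partition $\T$ in the same way into \emph{small cells}, using $\delta A$. The mean number $\bar m$ of points of $\Pc$ in a small cell is at least $\delta^3M/8$. Call a small cell \emph{bad} if its $\nu$-measure differs from $\bar m$ by more than $2\delta\bar m$.

\emph{Step 1: bad cells are rare.} We claim that for any $p>0$, if $M$ is large and then $n$ is small,
\begin{equation}\label{eq:rare}
\text{any $j$ given small cells are all bad with probability at most }p^j .
\end{equation}
A point is discarded for one of at most three reasons: it is not isolated, or it lies in a crowded cell of one of the partitions. So a bad cell has one of at most four defects. Either its Poisson count deviates by more than $\delta\bar m$, or it loses more than $\delta\bar m/3$ points for one reason. Among $j$ bad cells at least $j/4$ share a defect, and there are at most $4\cdot2^j$ choices of these cells and their defect. It therefore suffices to prove \eqref{eq:rare} for each defect separately.

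The first defect occurs independently in different cells, with probability at most $1/(\delta^2\bar m)$. For the others, let $U$ be a union of $j$ small cells and let $N$ be the number of points of $U$ discarded for the given reason. These points are covered by disjoint sets $\Cc\subset\Pc$ that meet $U$. According to the reason, the sets $\Cc$ are clusters, or sets of more than $100M$ points in one large cell. So $2^N$ is at most the sum of $\prod2^{\#\Cc}$ over all disjoint families of such sets, including the empty family. The Mecke formula gives $\E2^N\ls\exp(\E\sum_\Cc2^{\#\Cc})$. In the two cases the exponent is at most
\[
n|U|\sum_{i\gs2}2^i(3n|X|)^{i-1}\qquad\text{and}\qquad n|U|\sum_{i>100M}\frac{2^i(8M)^{i-1}}{(i-1)!}.
\]
Both are below $\delta n|U|/10$ for large $M$ and small $n$. Since $n|U|=j\bar m$, Markov's inequality gives $\mathbb P(N\gs j\delta\bar m/3)\ls\exp(-j\delta\bar m/10)$. This proves \eqref{eq:rare}.

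\emph{Step 2: the strain spreads out.} Let $B_r(x)=x+AQ_r$. Cutting off quadratic potentials in \eqref{eq:airy} and adding the results, we find a test stress $\hat S$ supported in $Q_2$ and equal to $\Sigma$ in $Q_1$. The field
\[
S=(A_{11}A_{33})^{-1}A\,\hat S\big(A^{-1}(\cdot-x)/r\big)A
\]
is a test stress supported in $B_{2r}=B_{2r}(x)$. It satisfies $\langle S,\Sigma\rangle=1$ in $B_r$, $|\langle S,\Sigma\rangle|\ls C$ and $|S|\ls C\omega$. From \eqref{eq:test} and $e\ls2\mu$ we get
\[
\mu(B_r)\ls C\mu(B_{2r}\setminus B_r)+C\omega\Big(\mu(B_{2r})\int_{B_{2r}}e\Big)^{1/2}.
\]
Add $C\mu(B_r)$ to both sides. We obtain constants $c_0>0$ and $c_1<1$ such that
\[
\int_{B_{2r}}e\ls c_0\omega^{-2}\mu(B_{2r})\quad\text{implies}\quad\mu(B_r)\ls c_1\mu(B_{2r}).
\]
Let $\mathcal G$ be the set of $x$ at which the hypothesis holds for all $r\ls L/(10\ell)$. Iterating, we find $\alpha>0$ such that
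\begin{equation}\label{eq:decay}
\mu(B_r(x))\ls C(r/r')^\alpha\mu(B_{r'}(x))\qquad\text{for }x\in\mathcal G,\ r\ls r'\ls L/(10\ell).
\end{equation}
Every point outside $\mathcal G$ is the centre of a box where the hypothesis fails. These boxes are cubes in the variable $A^{-1}x$. By Besicovitch's theorem \cite[Ch.~I]{Guz}, a subfamily of bounded overlap covers $\T\setminus\mathcal G$. Hence
\begin{equation}\label{eq:besi}
\mu(\T\setminus\mathcal G)\ls C\omega^2\int e .
\end{equation}

\emph{Step 3: islands.} Measure distances by $|A^{-1}\cdot|_\infty$. Let $r_j=\Gamma^{j^2}$, with $\Gamma\gs100$ to be chosen, and let $\Bc_0$ be the set of centres of bad cells. Let $\Bc_{j+1}$ consist of those $z\in\Bc_j$ that have a point of $\Bc_j$ at a distance in $(5r_j,r_{j+1}]$.

By induction, if $z\in\Bc_j$, then $2^j$ distinct bad cells have their centres within distance $2r_j$ of $z$. Moreover, this set of cells belongs to a deterministic list of $W_j$ sets, where $W_0=1$ and $W_{j+1}\ls(Cr_{j+1}/\delta)^3W_j^2$. Since $\sum2^{-j}\log r_j<\infty$, we have $W_j\ls W^{2^j}$ for some $W=W(\Gamma,\delta)$. Take $p=1/(2W)$ in \eqref{eq:rare}. Then $\mathbb P(z\in\Bc_j)\ls2^{-2^j}$. If $j_*$ is the least integer with $2^{j_*}\gs\log^2L$, then $\Bc_{j_*}$ is empty w.h.p., and $r_{j_*}\ls L/(10\ell)$ for large $L$. We work on this event, which does not involve $u$.

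Two points of $\Bc_j\setminus\Bc_{j+1}$ are at distance at most $5r_j$ or more than $r_{j+1}$. So this set splits into islands of diameter at most $5r_j$, at mutual distances above $r_{j+1}$. If the $2$-neighbourhood of an island meets $\mathcal G$, choose a point $x$ in the intersection. The neighbourhood lies in $B_{10r_j}(x)$, and for fixed $j$ the boxes $B_{r_{j+1}/3}(x)$ of different islands are disjoint. Let $\mathcal Z$ be the $2$-neighbourhood of $\Bc_0$. By \eqref{eq:decay},
\begin{equation}\label{eq:islands}
\mu(\mathcal Z\cap\mathcal G)\ls C\sum_{j\gs0}\Gamma^{-\alpha(2j+1)}\int\mu\ls\delta\int\mu
\end{equation}
if $\Gamma$ is large in terms of $\delta$. This fixes $\Gamma$, and then $p$, $M$ and $n_0$.

\emph{Step 4: conclusion.} Translating $u$, we may take $y=0$. If $x\notin\mathcal Z$, no bad cell meets $B_1(x)$, and comparison with a Riemann sum gives $|\psi_A*\nu(x)-n\int\psi|\ls C\delta n\|\psi\|_{C^1}$. On $\mathcal Z$ the same difference is at most $Cn\|\psi\|_\infty$, by i). Now ii) follows from $|\gamma|\ls\mu$, \eqref{eq:besi} and \eqref{eq:islands}.
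\end{proof}

\section{Stress fields in simple shear}\label{sec:shear}

In this section $\Sigma=\Sigma_0$, so that $\langle S,\Sigma\rangle=S_{13}$. We use $R,\Lambda,X$ from \eqref{eq:R} and $\ell$ from case a), and we call the two kinds of $A$-boxes horizontal and vertical \emph{plates}. Note that $\Lambda^2\ls\ell/R\ls3\sqrt M\Lambda^2$. The proof of the lower bound has three parts.
\begin{itemize}
\item We construct a kernel that spreads a concentrated shear stress over plates.
\item We deduce a trace inequality, which controls all error terms.
\item We apply the kernel to an optimal stress profile.
\end{itemize}

\subsection{Spreading a shear stress}
Let $\dirac$ be the Dirac mass on $\R$, and put
\[
P_r=\chi_r\otimes\chi_r\otimes\dirac+\dirac\otimes\chi_r\otimes\chi_r-\varphi_r .
\]
For $B\in\R^2$ let $\Mc(B)$ be the symmetric $3\times3$ matrix with $\Mc_{11}=B_1$, $\Mc_{12}=B_2$, $\Mc_{22}=B_1/2$ and zero third row. The planar field
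\[
V(x')=\frac{x'}{4\pi\rho^2}
\]
has the Dirac mass as its divergence, and
\begin{equation}\label{eq:MV}
|\Mc(V)^\perp|=\sqrt{V_1^2/4+V_2^2}=\frac1{4\pi\rho}.
\end{equation}
Let $T^h=-\Mc(V1_{\{\rho<\ell\}})\,\dirac'(x_3)$, and let $T^v$ be its mirror image. For a function $g$ on $\R^3$ we write
\[
g^*(x)=\sup_{Q_1(x)}|g|,\qquad[g]=\|d\,g^*\|_{L^2(\R^3)},\qquad\text{where }d(x)=1+\min(|x_1|,|x_3|).
\]

\begin{lem}\label{lem:T}
There is a symmetric divergence-free matrix distribution $T=T^h+T^v+T'$, supported in $Q_{C\ell}$, such that $T_{13}=\dirac\otimes\dirac\otimes\dirac-P_\ell$ and, for $\xi\in C_c^\infty(Q_1)$,
\[
[T'*\xi]\ls C\|\xi\|_{C^2},\qquad[T*\xi]\ls C\sqrt{\log\ell}\,\|\xi\|_{C^2}.
\]
\end{lem}
\begin{proof}
We use three families of symmetric divergence-free fields, whose potentials may be distributions.
\begin{enumerate}[(1)]
\item $S=-\mathcal A_{\be_1,\be_3}\Phi$, for which $S_{13}=\partial_1\partial_3\Phi$.
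\item $S_{13}=\partial_2^2\Phi$, $S_{12}=-\partial_2\partial_3\Phi$, $S_{23}=-\partial_1\partial_2\Phi$, $S_{22}=2\partial_1\partial_3\Phi$, $S_{11}=S_{33}=0$.
\item For $B=(B_1,B_2)$, $\Mc=\Mc(B)$ and $i,j\in\{1,2\}$,
\[
S_{ij}=-\partial_3^2\Mc_{ij},\qquad S_{i3}=\sum_j\partial_3\partial_j\Mc_{ij},\qquad S_{33}=-\sum_{i,j}\partial_i\partial_j\Mc_{ij}.
\]
Here $S_{13}=\partial_3(\partial_1B_1+\partial_2B_2)$.
\end{enumerate}
A compactly supported even measure on $\R$ with zero mass has compactly supported first and second primitives. We have
\[
\dirac\otimes\dirac\otimes\dirac-P_1=(\dirac-\chi)\otimes\chi\otimes(\dirac-\chi)+\dirac\otimes(\dirac-\chi)\otimes\dirac .
\]
So (1) and (2) give a compactly supported field $T_0$, of order two as a distribution, with this $13$-entry.

Choose a smooth planar field $U$ with $\div U=\chi\otimes\chi$ and $U=V$ outside a bounded set. To obtain it, cut off $V$ near $0$, and use that a test function with zero integral is the divergence of a test field. Let $U_r=r^{-1}U(\cdot/r)$, and let $\vartheta$ be the compactly supported primitive of $\dirac-\chi$. With $B=(U_1-U_2)(x')\vartheta(x_3)$, the field (3) has $13$-entry $(\chi\otimes\chi-\chi_2\otimes\chi_2)\otimes(\dirac-\chi)$. Subtracting this entry and its mirror image from $P_1-P_2$ leaves
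\[
(\chi-\chi_2)\otimes\chi_2\otimes(\chi-\chi_2)+\chi\otimes(\chi-\chi_2)\otimes\chi ,
\]
which is produced by smooth fields of types (1) and (2). The sum $T_1$ of these four fields is compactly supported and has $13$-entry $P_1-P_2$.

The rescaled field $T_r=r^{-3}T_1(\cdot/r)$ is supported in $Q_{Cr}$, has $13$-entry $P_r-P_{2r}$, and has the form
\[
T_r=-\Mc(U_r-U_{2r})\,\dirac'(x_3)+O(r^{-2})\,\dirac(x_3)+\text{mirror images}+O(r^{-3}).
\]
Put $T=T_0+T_1+T_2+T_4+\dots+T_{\ell/2}$. The $13$-entries telescope. So do the leading terms, whose sum involves
\[
U_1-U_\ell=V1_{\{\rho<\ell\}}+(U-V)-(U_\ell-V1_{\{\rho\gs\ell\}}).
\]
The second term on the right is integrable with bounded support. The third is $O(1/\ell)$ and supported in $|x'|\ls C\ell$. Therefore
\[
|T'*\xi|\ls C\|\xi\|_{C^2}\Big(\jb x^{-3}+(\jb x^{-2}+\ell^{-1})1_{\{d\ls2\}}\Big)1_{Q_{C\ell}},
\]
which gives the first bound. The second follows because $|T^h*\xi|+|T^v*\xi|\ls C\|\xi\|_{C^1}\jb x^{-1}1_{\{d\ls2\}}1_{Q_{C\ell}}$.
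\end{proof}

\subsection{A trace inequality}
For a periodic measure $\nu\gs0$, a periodic function $g$ and $p=1,2$, let
\[
\|\nu\|=\sup_\Pi\nu(\Pi),\qquad\|g\|_{(p)}=\sup_\Pi\|g^*\|_{L^p(\Pi)},
\]
where $\Pi$ runs over all plates. These norms are translation invariant, and $\|g_1g_2\|_{(1)}\ls\|g_1\|_{(2)}\|g_2\|_{(2)}$.

\begin{lem}\label{lem:overlap}
If $g$ is supported in $Q_{C\ell}$, then $\|g*\nu\|_{(2)}\ls C\|\nu\|\,[g]$.
\end{lem}
\begin{proof}
We have $(g*\nu)^*\ls g^**\nu$, and by the Cauchy--Schwarz inequality
\[
(g^**\nu)^2\ls\big((d^{-2}1_{Q_{C\ell}})*\nu\big)\,\big((d\,g^*)^2*\nu\big).
\]
A slab of $Q_{C\ell}$ of unit thickness, normal to $\be_1$ or $\be_3$, is covered by a bounded number of plates. Since $d^{-2}\ls\jb{x_1}^{-2}+\jb{x_3}^{-2}$, the first factor is at most $C\|\nu\|$. The integral of the second factor over a plate is at most $\|\nu\|[g]^2$.
\end{proof}

\begin{prop}\label{prop:trace}
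For all $u\in\Uc$ and all bounded periodic $g$,
\[
\int|g|\mu\ls C\|g\|_{(1)}\Big(\ell^{-2}\int\mu+\log\ell\int e\Big).
\]
\end{prop}
\begin{proof}
Let $\Nc$ be the supremum of $\int|g|\mu$ over $\|g\|_{(1)}\ls1$. It is finite, because such functions are uniformly bounded. Take one of them and let $\nu=g^*\dd x$, so that $\|\nu\|\ls1$. Then
\[
|g|\ls\varphi_1*\nu\ls C,\qquad|P_\ell*\varphi_1*\nu|\ls C\ell^{-2}.
\]
By Lemmas \ref{lem:T} and \ref{lem:overlap}, the field $S=T*\varphi_1*\nu$ satisfies $\||S|^2\|_{(1)}\ls C\log\ell$. Hence $\int|S|^2\mu\ls C\Nc\log\ell$. From \eqref{eq:test},
\[
\int|g|\mu\ls\int(\varphi_1*\nu)(\gamma+e)\ls C\ell^{-2}\int\mu+C\int e+C\Big(\Nc\log\ell\int e\Big)^{1/2}.
\]
Take the supremum over $g$ and absorb $\Nc$ by Young's inequality.
\end{proof}

\subsection{The optimal stress}

\begin{lem}\label{lem:HJ}
For every $\eta>0$ there are smooth functions $f(t,z)$ and $\tilde f(t,z)$, compactly supported in $[0,1]\times(-a,a)$ and $[0,1]\times(-b,b)$ respectively, that both satisfy
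\begin{equation}\label{eq:HJ}
\partial_tf+\tfrac12(\partial_zf)^2\ls0,
\end{equation}
and a function $m\in C_c^\infty(K)$, such that
\begin{gather*}
\int m\dd x_1\mathrm dx_2=f(0,x_3),\qquad\int m\dd x_2\mathrm dx_3=\tilde f(0,x_1),\\
\int f(1,z)\dd z+\int\tilde f(1,z)\dd z-\int m\dd x\gs\frac\beta3-\eta .
\end{gather*}
\end{lem}
\begin{proof}
For $0\ls t<1/k$ consider
\[
f(t,z)=\begin{cases}\dfrac{ka^2}2-\dfrac{kz^2}{2(1-kt)}&\text{if }|z|\ls(1-kt)a,\\[2mm]
\dfrac{(a-|z|)^2}{2t}&\text{if }(1-kt)a<|z|<a,\end{cases}
\]
extended by zero. It is Lipschitz and satisfies \eqref{eq:HJ} with equality almost everywhere. By \eqref{eq:k}, $\int f\dd z=\frac23\beta-\frac13k\beta t$. Define $\tilde f$ with $(b,1-k)$ in place of $(a,k)$. At $t=0$ both integrals equal $\frac23\beta$, and at $t=1$ their sum is $\beta$.

Now decrease $a$ and $b$ slightly in these formulas, and mollify in $(t,z)$ using only later times. Then multiply one of the two functions by a factor at most $1$, so that the integrals at $t=0$ agree again. By convexity these operations preserve \eqref{eq:HJ}, and they change the integrals as little as we wish.

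It remains to find $m$, which may change sign. The pairs of marginals of functions in $C_c^\infty(K)$ form a linear space. Suppose $g$ is a test function supported in the $x_3$-side of a box contained in $K$. A tensor product then realizes the pair $(g',0)$. By a partition of unity, $(g',0)$ is realized for every $g\in C_c^\infty(-a,a)$, and likewise $(0,g')$ for $g\in C_c^\infty(-b,b)$. So the space contains all pairs with zero integrals. It also contains a pair whose integrals are both $1$, and hence all pairs with equal integrals.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:shear}]
Fix $\eta$ and take $f,\tilde f,m$ from Lemma \ref{lem:HJ}. Then fix $\delta$ and take $M$ and $\nu$ from Proposition \ref{prop:equi}, so that $\|\nu\|\ls CM$. Constants $C$ may depend on $\eta$ but not on $\delta$ or $M$. Constants $C_M$ may depend on all three.

\emph{Step 1: the stress field.} Let $\theta$ be smooth, zero on $(-\infty,0]$ and constant on $[\Lambda,\infty)$. We require $0\ls\theta'\ls1/\Lambda$, $\theta'=1/\Lambda$ on $[1,\Lambda-1]$, and that each higher derivative is $O(1/\Lambda)$. Put
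\[
F=f(\theta(\log\rho),x_3),\qquad q^h=-\frac{\partial_\rho F}{\Lambda\rho}=-\frac{\theta'\,\partial_tf}{\Lambda\rho^2}\gs0 .
\]
The function $q^h$ is supported in the horizontal sheet of $0$, and for multi-indices $\alpha$
\begin{equation}\label{eq:q}
|\partial^\alpha q^h|\ls\frac{C_\alpha}{\Lambda^2\jb x^{2+\alpha_1+\alpha_2}},\qquad
\int_{\{\rho(y')<\rho(x')\}}q^h(y',x_3)\dd y'=\frac{4\pi}\Lambda\big(f(0,x_3)-F(x)\big).
\end{equation}
Let $q^v$ be the mirror image of the function built in the same way from $\tilde f$. Set
\[
q=q^h+q^v,\qquad h=\frac{4\pi}\Lambda m-q,\qquad S=T*h*\nu,\qquad\zeta=P_\ell*h*\nu .
\]
Then $S_{13}=h*\nu-\zeta$. As $\theta(\Lambda)\to1$, Lemma \ref{lem:HJ} and \eqref{eq:q} give
\begin{equation}\label{eq:mass}
\int_{\R^3}h\gs\frac{4\pi}\Lambda\Big(\frac\beta3-\eta-o(1)\Big).
\end{equation}
With a partition of unity, split $h$ into \emph{pieces} supported in the cubes $Q_1(y)$, $y\in\mathbb Z^3$. By \eqref{eq:q}, their $C^2$ norms sum to at most $C/\Lambda$.

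\emph{Step 2: its leading part.} Define
\[
G^h=-\frac{4\pi}\Lambda\,\partial_3F\;\Mc(V)^\perp\,1_{\{1<\log\rho<\Lambda-1\}},
\]
define $G^v$ in the mirrored way from $\tilde f$, and let $G=(G^h+G^v)*\nu$. By \eqref{eq:MV} and \eqref{eq:HJ},
\begin{equation}\label{eq:Gq}
\tfrac12|G^h|^2\ls q^h,\qquad\tfrac12|G^v|^2\ls q^v .
\end{equation}
We claim that
\begin{equation}\label{eq:SG}
\|G\|_{(2)}\ls C_M\Lambda^{-1/2},\qquad\|S^\perp-G\|_{(2)}\ls C_M\Lambda^{-1}\sqrt{\log\Lambda}.
\end{equation}
The first bound follows from Lemma \ref{lem:overlap}. For the second, Lemmas \ref{lem:T} and \ref{lem:overlap}, applied to the translated pieces of $h$, give $\|T'*h*\nu\|_{(2)}\ls C_M/\Lambda$. By symmetry it remains to consider $T^h*h$. Writing $*'$ for convolution in $x'$, we have
\[
T^h*h=-\Mc\big((V1_{\{\rho<\ell\}})*'\partial_3h\big).
\]
By the mirror image of \eqref{eq:q}, the suprema of the pieces of $\partial_3q^v$ sum to at most $C\Lambda^{-2}$. For $\xi$ supported in $Q_1$ we have $[(V1_{\{\rho<\ell\}})*'\xi]\ls C\sqrt{\log\ell}\,\|\xi\|_\infty$. Thus $\|T^h*q^v*\nu\|_{(2)}\ls C_M\Lambda^{-3/2}$.

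The remaining part $h_0=\frac{4\pi}\Lambda m-q^h$ is supported in $\rho\ls R$, so the cutoff of $V$ plays no role at points with $\rho<\ell/2$. In the variables $(x_1/2,x_2)$, the function $q^h$ is radial and $V$ is a constant matrix times the planar Newtonian field. By Newton's shell theorem and \eqref{eq:q},
\[
V*'q^h=\frac{4\pi}\Lambda\big(f(0,x_3)-F\big)V .
\]
Also $V*'\partial_3m$ is bounded, and it equals $\partial_zf(0,x_3)V+O(\rho^{-2})$ for $\rho\gs2$. Therefore
\[
(V1_{\{\rho<\ell\}})*'\partial_3h_0=\frac{4\pi}\Lambda\,\partial_3F\,V+O(\Lambda^{-1}\rho^{-2})\qquad\text{for }2\ls\rho<\ell/2 .
\]
The left side is $O(1/\Lambda)$ for $\rho<2$ and $O(1/(\Lambda\ell))$ for $\rho\gs\ell/2$. It vanishes for $\rho>2\ell$ or $|x_3|>1$. It follows that
\[
[(T^h*h_0)^\perp-G^h]^2\ls C\Lambda^{-2}\big(1+\log(\ell/R)\big)\ls C_M\Lambda^{-2}\log\Lambda ,
\]
and Lemma \ref{lem:overlap} completes the proof of \eqref{eq:SG}.

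\emph{Step 3: crossings.} Parallel sheets of isolated points are disjoint. So \eqref{eq:Gq} gives
\[
\tfrac12|G|^2\ls q*\nu+g_0,\qquad g_0=(|G^h|*\nu)(|G^v|*\nu).
\]
Let $x_i,x_j$ be points of $\nu$, possibly equal, and let $y=x_j-x_i$. The Cauchy--Schwarz inequality in $x_2$ gives
\[
\int_{\R^3}(G^h)^*(x-x_i)\,(G^v)^*(x-x_j)\dd x\ls\frac{C}{\Lambda^2}\jb{y_1}^{-1/2}\jb{y_3}^{-1/2},
\]
and the integral vanishes unless $y\in Q_{10R}$. By \eqref{eq:sep}, its sum over $j$ is at most $C\Lambda^{-2}$. A horizontal plate meets the support of $(G^h)^*(\cdot-x_i)$ for at most $CM$ points $x_i$. Vertical plates are treated symmetrically. Thus $\|g_0\|_{(1)}\ls C_M\Lambda^{-2}$. Together with \eqref{eq:SG}, this yields a function $g\gs0$ such that
\begin{equation}\label{eq:yield}
\tfrac12|S^\perp|^2\ls q*\nu+g,\qquad\|g\|_{(1)}\ls C_M\Lambda^{-3/2}\sqrt{\log\Lambda}=o(1/\Lambda).
\end{equation}

\emph{Step 4: conclusion.} Let $u\in\Uc_s$ with $\int\gamma>0$. Since $m*\nu$ is supported in $\Omega_s$, we have $\int(m*\nu)\gamma=0$. By \eqref{eq:test} and \eqref{eq:yield},
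\[
\int(\zeta+q*\nu)\gamma\ls\int e+\frac12\int|S^\perp|^2\mu\ls\int e+\int(q*\nu)\mu+\int g\mu .
\]
Now $\mu-\gamma=e$, $q*\nu\ls C\Lambda^{-2}$, $\ell^{-2}\ls n$ and $\log\ell\ls2\Lambda$. So Proposition \ref{prop:trace} gives
\begin{equation}\label{eq:zeta1}
\int\zeta\gamma\ls(1+o(1))\int e+o(n/\Lambda)\int\mu .
\end{equation}

If $\xi$ is a piece of $h$, then $(\chi_\ell\otimes\chi_\ell\otimes\dirac)*\xi$ has the form $\psi_A$ of Proposition \ref{prop:equi}, with $\int\psi=\int\xi$ and $\|\psi\|_{C^1}\ls C\|\xi\|_{C^1}$. The same holds for $(\dirac\otimes\chi_\ell\otimes\chi_\ell)*\xi$, and $\varphi_\ell*\xi$ is an average of translates of either. We sum over the pieces and the three terms of $P_\ell$, and use $n\omega^2\ls8M$:
\begin{equation}\label{eq:zeta2}
\int\zeta\gamma\gs n\int_{\R^3}h\int\gamma-\frac C\Lambda\Big(\delta n\int\mu+M\int e\Big).
\end{equation}
Combining \eqref{eq:mass}, \eqref{eq:zeta1} and \eqref{eq:zeta2} with $\mu=\gamma+e$, we obtain
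\[
(1+o(1))\int e\gs\frac n\Lambda\Big(\frac{4\pi\beta}3-4\pi\eta-C\delta-o(1)\Big)\int\gamma .
\]
Choose $\eta$, then $\delta$, then $n$ small. Since $\Lambda\sim\frac12\log(1/n)$, the bound follows from \eqref{eq:excess}.
\end{proof}

\section{Stresses with non-zero determinant}\label{sec:other}

Let $\det\Sigma\ne0$, let $K$ be convex, and write $c=c(\Sigma,K)$. By scaling, $c(\Sigma,tK)=t^3c$.

The infimum \eqref{eq:c} is unchanged if we only require $v\in L^6$ and $\nabla v\in L^2$. Indeed, cut off such a field on the annulus $r<|x|<2r$. A mean-zero $L^2$ function on this annulus is the divergence of an $H^1_0$ field, with a gradient bound independent of $r$ (Bogovskii's theorem, \cite[Sec.~III.3]{Gal}). We can therefore restore incompressibility. The gradient of the resulting field tends to $0$ in $L^2(\{|x|>r\})$ as $r\to\infty$, and the second inequality of \eqref{eq:e} applies.

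\subsection{A single particle}
Write $\gamma_r=\varphi_r*\gamma$ and $\mu_r=\varphi_r*\mu$. In this section all radii are powers of $2$.

\begin{lem}\label{lem:elliptic}
Let $u$ be divergence-free and locally $H^1$ on the sets involved. Then $\Delta\gamma$ is a constant-coefficient combination of second derivatives of $(Du)^\perp$, and
\begin{equation}\label{eq:step}
|\gamma_r-\gamma_{2r}|(x)\ls Cr^{-3}\int_{Q_r(x)}\sqrt{\mu e}.
\end{equation}
If $r\ls R$, $E=\int_{Q_R(x)}e$ and $\bar\mu=R^{-3}\mu(Q_R(x))$, then
\begin{equation}\label{eq:chain}
\mu_r(x)\ls C(\bar\mu+r^{-3}E),\qquad|\gamma_r-\gamma_R|^2(x)\ls Cr^{-3}E\,(\bar\mu+r^{-3}E).
\end{equation}
Moreover $c>0$.
\end{lem}
\begin{proof}
In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i\neq0$, we have
\[
2\langle\mathcal A_{\be_i,\be_j}\Phi,\Sigma\rangle=\sigma_i\sigma_j(\sigma_i^{-1}\partial_i^2+\sigma_j^{-1}\partial_j^2)\Phi\qquad(i\ne j).
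\]
These three operators span $\partial_1^2,\partial_2^2,\partial_3^2$. The choice $p=\be_1+\be_2$, $q=\be_3$ and its permutations then give the mixed derivatives. So, in any basis, every $\partial_i\partial_j\Phi$ equals $\langle S,\Sigma\rangle$ for a test stress $S$ made of second derivatives of $\Phi$. As $\int\langle S,Du\rangle=0$, this proves the first assertion. Since $\chi-\chi_2$ is the second derivative of a test function, we have $\varphi_1-\varphi_2=\sum_i\partial_i^2\Phi_i$ with $\Phi_i$ supported in $\overline{Q_1}$. Rescaling and \eqref{eq:test} give \eqref{eq:step}.

Let $\Nc$ be the maximum of $\mu_{r'}(x)$ over $r\ls r'\ls2R$. Since $1_{Q_{r'}}\ls Cr'^3\varphi_{4r'}$, summing \eqref{eq:step} gives $|\gamma_{r'}-\gamma_R|(x)\ls C(r^{-3}E\Nc)^{1/2}$ for $r\ls r'\ls R$. At $x$ we also have $\mu_{r'}\ls\gamma_{r'}+Cr^{-3}E$ and $\mu_R+\mu_{2R}\ls C\bar\mu$. Hence $\Nc\ls C(\bar\mu+r^{-3}E)$, and \eqref{eq:chain} follows.

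Finally, let $v$ be admissible in \eqref{eq:c} and $u=\frac12\Sigma x+v$. Fix $r$ with $Q_r\subset K$, so that $\gamma_r(0)=0$. As $R\to\infty$ we have $\gamma_R(0)\to1$ and $\bar\mu\to8$. So \eqref{eq:chain} bounds $\int_{\R^3}e$ from below by a positive constant.
\end{proof}

\begin{prop}\label{prop:local}
Let $\delta>0$. If $R$ is large enough, every divergence-free $u\in H^1(Q_{2R})$ with $Du=0$ in $K$ satisfies
\[
\int_{Q_{2R}}e\gs c\,\gamma_R(0)-\delta R^{-3}\mu(Q_{2R}).
\]
\end{prop}
\begin{proof}
Otherwise there are counterexamples $u$ along a sequence $R\to\infty$. Normalize them by $\mu(Q_{2R})=R^3$. Along a subsequence, $\gamma_R(0)\to\alpha$ and $\limsup\int_{Q_{2R}}e\ls c\alpha-\delta$. In particular $\alpha>0$.

Fix a small radius $\eta$. By \eqref{eq:chain}, $\mu_{4\eta}$ is bounded on $Q_R$, uniformly along the sequence. Hence so are $\varphi_\eta*Du$ and each of its derivatives. Second derivatives of a field are combinations of first derivatives of its strain rate. So, after subtracting rigid motions, a subsequence of $\varphi_\eta*u$ converges locally smoothly to a divergence-free $\bar u$ on $\R^3$ with $D\bar u$ bounded. Since $K$ is convex, $D\bar u=0$ in $(1-C\eta)K$. By Jensen's inequality and Fatou's lemma,
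\begin{equation}\label{eq:contra}
\int_{\R^3}e(D\bar u)\ls c\alpha-\delta .
\end{equation}

By \eqref{eq:e}, $(D\bar u)^\perp\in L^2$. Let $\bar\gamma=\langle\Sigma,D\bar u\rangle$. Lemma \ref{lem:elliptic} and the Fourier transform give $g\in L^2$ such that $\bar\gamma-g$ is harmonic. This function lies in $L^\infty+L^2$, so it is constant. To identify the constant, note that $|\gamma_r-\gamma_R|\ls Cr^{-3/2}$ on $Q_1$ for $1\ls r\ls R$, by \eqref{eq:chain}, and that $|\nabla\gamma_R|\ls C/R$ there. Thus $|\varphi_r*\bar\gamma(0)-\alpha|\ls Cr^{-3/2}$, and the constant is $\alpha$.

So $D\bar u-\alpha\Sigma\in L^2(\R^3)$. By the inequalities of Korn and Sobolev, $\bar u/\alpha=\frac12\Sigma x+v$ up to a rigid motion, with $v\in L^6$ and $\nabla v\in L^2$. Hence $\int e(D\bar u)\gs\alpha(1-C\eta)^3c$. For small $\eta$ this contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Many particles}
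\begin{proof}[Proof of the lower bound in Theorem \ref{thm:other}]
Now let $R$ be the largest power of $2$ below $n^{-3/10}$, and let $X=Q_{4R}$, so that $n|X|\to0$. Fix $\delta$ and take $M,\ell,\nu$ from case b) of Proposition \ref{prop:equi}. Let $u\in\Uc_s$ with $\int\gamma>0$. The cubes $Q_{2R}(x_i)$ around the points of $\nu$ are disjoint. So Proposition \ref{prop:local} gives, for small $n$,
\begin{equation}\label{eq:sum}
\int e\gs c\int(\varphi_R*\nu)\gamma-C\delta\int(\varphi_{8R}*\nu)\mu .
\end{equation}
For $R\ls r\ls\ell$ we have $1_{Q_r}*\nu\ls CM$. Summing \eqref{eq:step} over the points and over the radii from $r$ to $\ell/2$, we get
\[
\Big|\int\big((\varphi_r-\varphi_\ell)*\nu\big)\gamma\Big|\ls\frac{CM}{R^3}\int\sqrt{\mu e}\ls CMn^{2/5}\Big(n\int\mu+\int e\Big).
\]
Together with Proposition \ref{prop:equi} for $\psi=\varphi_1$, this yields
\[
\Big|\int(\varphi_r*\nu-n)\gamma\Big|\ls(C\delta+o(1))\,n\int\mu+o(1)\int e .
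\]
Use this in \eqref{eq:sum} with $r=R$ and $r=8R$, together with $\mu=\gamma+e$ and $\varphi_{8R}*\nu\ls CMR^{-3}=o(1)$. We find
\[
(1+o(1))\int e\gs n\,(c-C\delta-o(1))\int\gamma ,
\]
and \eqref{eq:excess} completes the proof.
\end{proof}

\section{Application examples}\label{sec:ex}

\begin{example}[Spheres]
For a ball of radius $a$ we have $\beta=a^3/2$, so $\frac{8\pi}3\beta=|K|$. Theorem \ref{thm:shear} is then the first line of \eqref{eq:intro}. Here $k=\frac12$: the flow of Section \ref{sec:bend} shares the shear equally between the two families of slip planes.

The second line of \eqref{eq:intro} holds with $c_\Sigma=c(\Sigma,K)/|K|$. To bound this coefficient, take for $v$ the Stokes disturbance of the ball. It satisfies $\int_{\R^3}|Dv|^2=\frac52|K|$, which is Einstein's computation. The ball itself contributes $|K|$ to this integral and nothing to the excess. So \eqref{eq:e} gives $c_\Sigma\ls\frac12(\frac52-1)=\frac34$, the coefficient of \cite{COT}.

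For any fixed $\Sigma$ with $\det\Sigma\ne0$, such as uniaxial extension, the increase of the yield stress thus exceeds the increase in shear by a factor of order $\log(1/\phi)$. Since $|\Sigma|=|\Sigma_0|$, no criterion depending only on the norm of the deviatoric stress describes the suspension at small $\phi$.
\end{example}

\begin{example}[Influence of shape and orientation]
At a given number density, the leading correction in shear depends on $K$ only through $a$ and $b$. It does not change if $K$ is replaced by its convex hull, as happens for the resistance of a settling particle in \cite{FIMPS}. It does not even change if $K$ is replaced by its bounding box, or stretched along the vorticity axis $\be_2$. This is a strong form of the cloaking described for single particles in \cite{CF}.

Aligned cubes therefore act like their inscribed spheres, and give $1/Y_c-1\sim\frac\pi6\,\phi/\log(1/\phi)$. Turning all the cubes by $45^\circ$ about $\be_2$ multiplies the correction by $2\sqrt2$. Ellipsoids with semi-axes $b,l,a$ along $\be_1,\be_2,\be_3$ give
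\[
\frac1{Y_c}-1\sim\frac{2a^2b^2}{l\,(a^3+b^3)}\,\frac{\phi}{\log(1/\phi)} .
\]
In each case the shape is fixed while $\phi\to0$.
\end{example}

\begin{example}[Periodic arrays]
Place spheres on a cubic lattice aligned with the axes, with spacing larger than their diameter. Take $u=(g(x_3),0,0)$, where $g'\gs0$ is periodic and supported between the layers of spheres. This flow has $e=0$ for $\Sigma_0$, so $Y_c=1$; this is Drucker's observation. The reinforcement in Theorem \ref{thm:shear} is therefore an effect of disorder, and no formula in terms of $\phi$ alone holds for all well-separated configurations.
\end{example}

These results concern the onset of flow in a given configuration. The small parameter in shear is $1/\log(1/\phi)$, so \eqref{eq:intro} does not conflict with the measurements of \cite{MCCO} at moderate concentration. We have not treated the microstructure produced by sustained flow, or particles with random orientations. In the latter case different particles prefer different values of $k$, so that their sheets compete where they cross. It would be interesting to know whether this changes the constant.

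\begin{thebibliography}{99}\small
\bibitem{BB} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84:375--393, 2000.
\bibitem{CF} E. Chaparian and I. A. Frigaard. Cloaking: particles in a yield-stress fluid. \emph{J. Non-Newtonian Fluid Mech.} 243:47--55, 2017.
\bibitem{COT} X. Chateau, G. Ovarlez and K. L. Trung. Homogenization approach to the behavior of suspensions of noncolloidal particles in yield stress fluids. \emph{J. Rheol.} 52:489--506, 2008.
\bibitem{DPR} G. De Philippis and F. Rindler. Fine properties of functions of bounded deformation: an approach via linear PDEs. \emph{Math. Eng.} 2:386--422, 2020.
\bibitem{Dru} D. C. Drucker. The continuum theory of plasticity on the macroscale and the microscale. \emph{J. Mater.} 1:873--910, 1966.
\bibitem{DG} M. Duerinckx and A. Gloria. \emph{On Einstein's Effective Viscosity Formula}. Memoirs of the EMS, 2023.
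\bibitem{DRS} B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.} 78:731--764, 2012.
\bibitem{Ein} A. Einstein. Eine neue Bestimmung der Molek\"uldimensionen. \emph{Ann. Phys.} 19:289--306, 1906; correction 34:591--592, 1911.
\bibitem{FIMPS} I. A. Frigaard, J. A. Iglesias, G. Mercier, C. P\"oschl and O. Scherzer. Critical yield numbers of rigid particles settling in Bingham fluids and Cheeger sets. \emph{SIAM J. Appl. Math.} 77:638--663, 2017.
\bibitem{Gal} G. P. Galdi. \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}. Second edition, Springer, 2011.
\bibitem{Gol} G. H. Goldsztein. Mathematical model and analysis of the strength of particle reinforced ideally plastic composites. \emph{Quart. Appl. Math.} 75:769--782, 2017.
\bibitem{Guz} M. de Guzm\'an. \emph{Differentiation of Integrals in $\R^n$}. Lecture Notes in Math. 481, Springer, 1975.
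\bibitem{IPC} M. Idiart and P. Ponte Casta\~neda. Second-order estimates for nonlinear isotropic composites with spherical pores and rigid particles. \emph{C. R. M\'ecanique} 333:147--154, 2005.
\bibitem{IWPP} M. Idiart, F. Willot, Y.-P. Pellegrini and P. Ponte Casta\~neda. Infinite-contrast periodic composites with strongly nonlinear behavior: effective-medium theory versus full-field simulations. \emph{Int. J. Solids Struct.} 46, 2009. arXiv:0906.1959.
\bibitem{IMCF} J. A. Iglesias, G. Mercier, E. Chaparian and I. A. Frigaard. Computing the yield limit in three-dimensional flows of a yield stress fluid about a settling particle. \emph{J. Non-Newtonian Fluid Mech.} 284, 2020. arXiv:2002.05557.
\bibitem{IMS} J. A. Iglesias, G. Mercier and O. Scherzer. Critical yield numbers and limiting yield surfaces of particle arrays settling in a Bingham fluid. \emph{Appl. Math. Optim.} 82, 2020. arXiv:1802.07560.
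\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{MCCO} F. Mahaut, X. Chateau, P. Coussot and G. Ovarlez. Yield stress and elastic modulus of suspensions of noncolloidal particles in yield stress fluids. \emph{J. Rheol.} 52:287--313, 2008.
\bibitem{MM} P. P. Mosolov and V. P. Miasnikov. Variational methods in the theory of the fluidity of a viscous-plastic medium. \emph{J. Appl. Math. Mech.} 29:545--577, 1965.
\bibitem{PC} P. Ponte Casta\~neda. The effective mechanical properties of nonlinear isotropic composites. \emph{J. Mech. Phys. Solids} 39:45--71, 1991.
\bibitem{Suq} P. Suquet. Overall potentials and extremal surfaces of power law or ideally plastic composites. \emph{J. Mech. Phys. Solids} 41:981--1002, 1993.
\bibitem{Wid} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.} 5:299--308, 1971.
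\end{thebibliography}

\end{document}
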